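# The Price of Replication Robustness in Submodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payoff allocation is replication robust if no player gains by submitting its resource under several identities. In a data market, the same allocation also decides which resources the players choose to bring. We ask how much equilibrium welfare must be given up for robustness. For monotone submodular objectives, we determine the exact price of anarchy of every semivalue, both when replication is impossible and when players may replicate at a cost. The Banzhaf value guarantees only $1/3$ of the optimum, and Leave-one-out guarantees $1/2$. The best guarantee of a replication robust semivalue is exactly $1-2/(3\sqrt e)\approx0.596$, and a unique semivalue attains it. Weights that depend on the number of players do no better, unless the payments are exponentially small. For facility location objectives the best guarantee is exactly $5/8$, even within a broad class of nonlinear rules. Finally, a semivalue that tolerates replication guarantees more than $0.617$ after all replication costs are deducted, and no semivalue reaches $0.623$.

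**Impact Statement.** Data markets need to discourage copying and to attract varied data. This paper quantifies the conflict between these goals and gives the payment rules that resolve it best. The rules never pay out more than the value created, and they can be estimated by sampling, as the Banzhaf value is.

## I. Introduction

Submodular functions describe resources that are partly redundant, such as datasets, sensors and facility locations. When such resources have different owners, their joint value is commonly divided by the Shapley value or another semivalue. Han et al. [1] showed that the Shapley value rewards an owner for replicating its resource. They characterised the weights that remove this reward and gave three robust solution concepts: the Banzhaf value, Leave-one-out and the Robust Shapley value. They also suggested using robustness to promote diversity among features or agents.

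In [1] each player's resource is fixed. A data seller, however, decides what to collect in view of how it will be paid. This raises our question: *how valuable a pool of resources can a replication robust payoff allocation guarantee in equilibrium?*

If identities can be verified, the answer follows from known work. The Shapley value and Leave-one-out guarantee half of the optimum [2], and the local search potential of Filmus and Ward [3] defines a semivalue that guarantees $1-1/e\approx0.632$. That semivalue puts weight on small coalitions, so it rewards replication. We show that robustness lowers the best guarantee to $1-2/(3\sqrt e)$, and that all three robust concepts of [1] fall short of this value. We also show that more than half of the loss from $1-1/e$ can be recovered by letting players replicate, even when the effort they waste is counted.

Section III defines the market. Section IV gives a necessary and sufficient condition for a semivalue to guarantee a given fraction of the optimum. Section V finds the optimal robust value, the trade-off with approximate robustness, and the better non-robust value. Section VI treats facility location.

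## II. Background

**Cooperative Games.** A game $(N,v)$ has $n=|N|$ players. Throughout, $v$ is monotone and submodular, with $v(\emptyset)=0$. We write $MC_i(\mathcal C)=v(\mathcal C\cup\{i\})-v(\mathcal C)$, and $z_i(c)$ for the average of $MC_i$ over the size-$c$ subsets of $N\setminus\{i\}$.

**Solution Concepts.** A *size-weighted value* has the form
$$\varphi_i(N,v)=\sum_{c=0}^{n-1}\alpha^{(n)}_c z_i(c),\qquad \alpha_c^{(n)}\ge0,\qquad \sigma_n:=\sum_c\alpha^{(n)}_c>0 .$$
The importance weights for different $n$ may be unrelated. A player with constant marginal contribution is paid $\sigma_n$ times that contribution. We call the value *non-degenerate* if $\sigma_n$ does not decay exponentially, that is, if $\limsup_n\sigma_n^{1/n}\ge1$.

We reserve the name *semivalue* for the family of Dubey, Neyman and Weber [4]. For a probability measure $\mu$ on $[0,1]$,
$$\varphi^\mu_i(N,v)=\int \mathbb E\,[MC_i(\mathcal C_p)]\,d\mu(p),$$
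where $\mathcal C_p$ contains each other player independently with probability $p$. This is a size-weighted value with $\sigma_n=1$. We write $M(p)=\mu([0,p])$. Four examples recur:

- The *Shapley value* has $\mu$ uniform.
- The *Banzhaf value* has $\mu$ concentrated at $1/2$.
- *Leave-one-out* (LOO) has $\mu$ concentrated at $1$.
- The *Filmus–Ward value* has density $e^p/(e-1)$. It is the marginal of the potential in [3].

**Replication.** A player that replicates $k$ times acts under $m=k+1$ identities. A coalition of identities has the value of the set of original players it represents. For $\lambda\ge1$, a solution concept is *$\lambda$-robust* if, in every game and for every $m$, these identities receive in total at most $\lambda$ times the player's original payoff. *Replication robust* [1] means $1$-robust.

We will use the functions
$$t_m(p)=1-(1-p)^m,\qquad \kappa_m(p)=t_m'(p)=m(1-p)^{m-1}.$$
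Note that $\kappa_1\equiv1$, and that $\kappa_m\le1$ on $[1/2,1]$ for every $m$.

## III. Submodular Markets and Replication

### A. Markets and Equilibria

**Definition 1 (Submodular Market).** A market has a finite set $X$ of resources and a monotone submodular objective $f:2^X\to\mathbb R_+$ with $f(\emptyset)=0$. Each player $i$ has a finite non-empty set of strategies $(x,m)$, meaning that it submits resource $x$ under $m$ identities, at a cost $\gamma_i(x,m)\ge0$. Whenever $(x,m)$ is available, so is $(x,1)$, and $\gamma_i(x,1)=0$.

A profile $(x_i,m_i)_{i\in N}$ induces a cooperative game among the identities, in which a coalition is worth $f$ of the set of resources it holds. A player's utility is the total payoff of its identities minus its cost. Payoffs are transfers from the buyer, so the *welfare* is
$$W=f(\{x_i:i\in N\})-\sum_i\gamma_i(x_i,m_i).$$
Its maximum is denoted by $\mathrm{OPT}$ and assumed positive.

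Replication costs may depend on the resource, since some data are easier to disguise than others. The solution concept sees only the induced game.

By an *equilibrium* we mean a correlated equilibrium: a distribution over profiles under which no player gains in expectation by replacing its strategy with a function of that strategy. Equilibria always exist, and they include the pure and mixed Nash equilibria.

**Definition 2 (Price of Anarchy).** $\mathrm{PoA}(\varphi)$ is the infimum of $\mathbb E[W]/\mathrm{OPT}$ over all markets and their equilibria under $\varphi$. $\mathrm{PoA}_1(\varphi)$ is the same infimum over markets in which every strategy has $m=1$.

Thus $\mathrm{PoA}\le\mathrm{PoA}_1$, and larger values are better. All our upper bounds use pure Nash equilibria, so the results also hold for the pure price of anarchy.

### B. Motivating Example: Facility Location

In a *facility location market*, $f(S)=\sum_{d}\max_{x\in S}u_{xd}$, where $u_{xd}\ge0$ is the utility of customer $d$ for location $x$. In the two examples below, each customer has a weight and a location either serves it fully or not at all.

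**Example 1 (Too Little Pay for Overlap).** Players 1 and 2 each serve a different customer of weight $1$. Each may instead serve the other's customer together with a private customer of weight $\delta$. Welfare is $2$ if both stay and $2+2\delta$ if both move. Under LOO, staying is an equilibrium for $\delta=1$, with ratio $1/2$.

**Example 2 (Too Much Pay for Overlap).** Customers $d_1,\dots,d_4$ have weight $1/2$. Players 1 and 2 both serve $\{d_1,d_2\}$, and players 3 and 4 both serve $\{d_3,d_4\}$. Players $1,2,3,4$ may instead serve $d_3,d_4,d_1,d_2$ respectively, each together with a private customer of weight $\delta$. Welfare is $2$ if all stay and $2+4\delta$ if all move. Under the Banzhaf value, staying pays $1/2$ and moving alone pays $\delta+1/8$. So staying is an equilibrium for $\delta=3/8$, with ratio $4/7$.

Both rules are robust. In Example 2 the Banzhaf value nevertheless keeps pairs of honest players on identical resources, so robustness alone does not produce diversity.

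## IV. Price of Anarchy of General Semivalues

We first bound equilibrium welfare by a sum with one term per player (IV-A). We then construct markets on which this bound is tight (IV-B), deduce an exact condition (IV-C), and apply it to the common solution concepts (IV-D).

Fix $\mu$ and a target ratio $\rho\in[0,1]$. Put
$$\beta=1-\rho,\qquad y(p)=\beta+\rho M(p),\qquad Y(\tau)=\beta+\int_0^\tau y\,dp .$$
For bounded measurable $g$ on $[0,1]$, define
$$\Lambda_m(g)=\int_0^1\kappa_m\,g\,y\,dp-\int(\kappa_m-\beta)\,g\,d\mu .$$
Expanding both sides shows that
$$\Lambda_m(g)=\Lambda_1(\kappa_mg)-\beta\int(\kappa_m-1)\,g\,d\mu. \tag{1}$$

### A. Payoffs and Welfare under Replication

Given a profile, sample every identity independently with probability $p$. Let $R_p$ be the set of resources held by the sampled identities, and let $R_p^{-i}$ be the set held by the sampled identities of players other than $i$. Write $f(x\mid R)=f(R\cup\{x\})-f(R)$, and set
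$$h(p)=\mathbb E f(R_p),\qquad g_i(p)=\mathbb E f(x_i\mid R_p^{-i}).$$
Each $g_i$ is a polynomial. It is non-negative and non-increasing on $[0,1]$ because $f$ is monotone and submodular.

An identity contributes only when no other identity of its owner is sampled. Hence
$$\varphi_i^{\rm tot}=\int\kappa_{m_i}\,g_i\,d\mu. \tag{2}$$
Moreover, $h$ is a multilinear function of the probabilities $t_{m_i}(p)$ that the players are represented, with partial derivatives $g_i$. By the chain rule,
$$h'=\sum_i\kappa_{m_i}g_i. \tag{3}$$
Since $h(0)=0$, Fubini's theorem gives $\int h\,d\mu=\int_0^1h'(1-M)\,dp$. Therefore
$$\int_0^1h'y\,dp=h(1)-\rho\int h\,d\mu. \tag{4}$$

**Lemma 1 (Equilibrium Welfare).** *In every equilibrium under $\varphi^\mu$,*
$$\mathbb E[W]-\rho\,\mathrm{OPT}\ \ge\ \mathbb E\sum_i\Lambda_{m_i}(g_i).$$

*Proof.* Let $\Gamma$ be the total cost. By (2) and (3), the utilities sum to $U=\int h'd\mu-\Gamma$. We use two deviations.

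First, let $(o_i,1)_{i\in N}$ be an optimal profile, and let player $i$ switch to $(o_i,1)$. By submodularity and monotonicity,
$$\sum_if(o_i\mid R_p^{-i})\ge\sum_if(o_i\mid R_p)\ge\mathrm{OPT}-f(R_p).$$
Summing the equilibrium inequalities gives $\mathbb E\,U\ge\mathrm{OPT}-\mathbb E\int h\,d\mu$.

Second, let player $i$ keep its resource and drop its replicas. This gives $\mathbb E\,U\ge\mathbb E\sum_i\int g_i\,d\mu$.

Combine the two bounds with weights $\rho$ and $\beta$. As $W=h(1)-\Gamma$, we obtain
$$\mathbb E[W]-\rho\,\mathrm{OPT}\ge\mathbb E\Big[h(1)-\rho\!\int\! h\,d\mu-\int\! h'd\mu+\beta\sum_i\!\int\! g_i\,d\mu\Big].$$
By (3) and (4), the bracket equals $\sum_i\Lambda_{m_i}(g_i)$. ∎

### B. Threshold Markets

For integers $1\le r\le n$ and a real number $V\ge1$, give player $i$ the choice of two resources $s_i$ and $o_i$. Let $H(c)=\min(c,r)/r$. A set consisting of $c$ resources of type $s$ and $j$ of type $o$ has value
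$$f=\Big(1-\frac jn\Big)H(c)+\frac jn\,V. \tag{5}$$
The marginal values of the two types are $(1-j/n)\mathbf 1_{c<r}/r$ and $(V-H(c))/n$. Both are non-negative and non-increasing in $c$ and $j$, so $f$ is monotone and submodular. The all-$s$ profile has value $1$, and $\mathrm{OPT}=V$.

**Lemma 2 (Threshold Bound).** *For a size-weighted value $\varphi$, let $A_c^{(n)}=\sigma_n^{-1}\sum_{j\le c}\alpha_j^{(n)}$. For all $1\le r\le n$ we have $\mathrm{PoA}_1(\varphi)\le1/V$, where*
$$V=1+\frac1r\Big(nA^{(n)}_{r-1}-\sum_{c<r}A^{(n)}_c\Big).$$

*Proof.* We drop the superscripts. The $A_c$ are non-decreasing, so $V\ge1$. Use (5) without replication. In the all-$s$ profile each player earns $\sigma_nA_{r-1}/r$. Switching to $o_i$ earns
$$\frac1n\sum_c\alpha_c\,(V-H(c))=\frac{\sigma_n}{n}\Big(V-1+\frac1r\sum_{c<r}A_c\Big),$$
which is the same amount. So the profile is an equilibrium. ∎

### C. Welfare Guarantee Condition

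**Theorem 1 (Welfare Guarantee Condition).** *Consider the conditions*
$$\int_{[0,\tau]}(\kappa_m-\beta)\,d\mu\ \le\ \int_0^\tau\kappa_m\,y\,dp\qquad\text{for all }\tau\in(0,1]. \tag{$C_m$}$$
*Then $\mathrm{PoA}_1(\varphi^\mu)\ge\rho$ if and only if $(C_1)$ holds, and $\mathrm{PoA}(\varphi^\mu)\ge\rho$ if and only if $(C_m)$ holds for every $m\ge1$.*

*Proof.* Condition $(C_m)$ says that $\Lambda_m(\mathbf 1_{[0,\tau]})\ge0$ for all $\tau\in(0,1]$.

**Sufficiency.** A non-negative, non-increasing polynomial $g$ on $[0,1]$ satisfies
$$g\,\mathbf 1_{[0,\tau]}=g(\tau)\mathbf 1_{[0,\tau]}+\int_0^\tau(-g'(s))\,\mathbf 1_{[0,s]}\,ds . \tag{6}$$
So $(C_m)$ implies $\Lambda_m(g\mathbf 1_{[0,\tau]})\ge0$. Take $\tau=1$ and $g=g_i$, and apply Lemma 1.

**Necessity.** Fix $m$ and $\tau$, and let $t=t_m(\tau)>0$. Define
$$w=\frac1t\int_{[0,\tau]}(\kappa_m-1)\,d\mu,\qquad V=\frac1t\Big(M(\tau)+\int_0^\tau\kappa_m(1-M)\,dp\Big).$$
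The inequality in $(C_m)$ at $\tau$ is equivalent to $1-w\ge\rho V$.

Suppose first that $m=1$ or $w>0$. Take $n$ players and $r=\min\{n,\lceil tn+n^{2/3}\rceil\}$. With $B_p\sim\mathrm{Bin}(n-1,t_m(p))$, put
$$G_n(p)=\frac{\Pr(B_p<r)}{r},\qquad \gamma^{(n)}=\int(\kappa_m-1)G_n\,d\mu,$$
$$V_n=\int\big(nG_n(p)+\mathbb E H(B_p)\big)\,d\mu(p).$$
We have $V_n\ge1$, because $(n/r)\mathbf 1_{c<r}+H(c)\ge1$ for every $c$. By Chebyshev's inequality, for each $p$,
$$nG_n(p)\to\frac{\mathbf 1_{p\le\tau}}{t},\qquad \mathbb EH(B_p)\to\frac{t_m(\min\{p,\tau\})}{t}.$$
The term $n^{2/3}$ secures the first limit at $p=\tau<1$. If $\tau=1$, then $r=n$ and $B_p<r$ always. Both sequences are uniformly bounded, so $n\gamma^{(n)}\to w$ and $V_n\to V$. In particular, $\gamma^{(n)}\ge0$ for large $n$, and it is zero when $m=1$.

Use the objective (5) with parameter $V_n$. Give player $i$ the strategies $(s_i,1)$ and $(o_i,1)$, and the strategy $(s_i,m)$ at cost $\gamma^{(n)}$. Suppose every other player $j$ plays $(s_j,m)$. By (2), each strategy of player $i$ then has utility $\int G_n\,d\mu$. Hence the profile $(s_i,m)_{i\in N}$ is a pure equilibrium. Its ratio is $(1-n\gamma^{(n)})/V_n$, which tends to $(1-w)/V$. A guarantee of $\rho$ therefore forces $1-w\ge\rho V$. For $m=1$ the market has no replication, so $(C_1)$ is necessary in both statements.

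It remains to treat $m\ge2$ and $w\le0$. By (1),
$$\Lambda_m(\mathbf 1_{[0,\tau]})=\Lambda_1(\kappa_m\mathbf 1_{[0,\tau]})-\beta tw .$$
This is non-negative by $(C_1)$ and (6). ∎

Condition $(C_1)$ can be written as
$$y(\tau)\le Y(\tau)\qquad\text{for all }\tau\in(0,1]. \tag{7}$$
It limits how quickly weight may accumulate as coalitions grow. Since $Y'=y$ almost everywhere and $y(1)=1$, it implies
$$1\le Y(1)\le e^{1-\tau}\,Y(\tau)\qquad\text{for all }\tau\in[0,1]. \tag{8}$$
Taking $\tau=0$ recovers the bound $\rho\le1-1/e$.

### D. Guarantees of Common Solution Concepts

**Corollary 1 (Price of Anarchy of Common Values).** *Every semivalue satisfies*
$$\mathrm{PoA}_1(\varphi^\mu)=\inf_{0<\tau\le1}\frac{\tau}{M(\tau)+\int_0^\tau(1-M)\,dp}.$$
*If $\mu$ is supported on $[1/2,1]$, then $\mathrm{PoA}(\varphi^\mu)=\mathrm{PoA}_1(\varphi^\mu)$. The common solution concepts have the following guarantees.*

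| Solution concept | Robust | $\mathrm{PoA}_1$ | $\mathrm{PoA}$ |
|---|---|---|---|
| Shapley | no | $1/2$ | $0$ |
| Filmus–Ward | no | $1-1/e$ | $(e-2)/(e-1)\approx0.418$ |
| Banzhaf | yes | $1/3$ | $1/3$ |
| Leave-one-out | yes | $1/2$ | $1/2$ |
| Robust Shapley [1] | yes | $\le4/7$ | $\le4/7$ |

*Proof.* The formula is a rearrangement of $(C_1)$. If $\mu$ is supported on $[1/2,1]$, then $w\le0$ for all $m$ and $\tau$ in the proof of Theorem 1, so $(C_1)$ implies every $(C_m)$. The table is computed in Appendix A. ∎

## V. Optimal Replication Robust Payoff Allocation

The function $\max_{m\ge2}\kappa_m(p)$ decreases continuously and strictly from $\infty$ to $1$ on $(0,1/2]$. For $\lambda\ge1$, let $a=a(\lambda)$ be the point at which it equals $\lambda$. For $p\ge1/3$ the maximum is attained at $m=2$. Hence $a=1-\lambda/2$ for $\lambda\le4/3$, and in particular $a(1)=1/2$.

### A. Importance Weights of Robust Values

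A robust size-weighted value may put weight on small coalitions, as the Robust Shapley value does. The next lemma shows that this weight cannot persist in large games.

**Lemma 3 (Vanishing Weight on Small Coalitions).** *A non-degenerate $\lambda$-robust size-weighted value satisfies*
$$\liminf_{n\to\infty}A^{(n)}_{\lfloor bn\rfloor}=0\qquad\text{for every }0<b<a.$$
*A semivalue is $\lambda$-robust if and only if $\mu$ is supported on $[a,1]$.*

*Proof.* Consider the $n$-player game in which a coalition is worth $1$ if it contains one of $j+1$ given players, and $0$ otherwise. Let $q_n(j)$ be the payoff of each of these players, so $q_n(0)=\sigma_n$.

Choose $m\ge2$ with $m(1-a)^{m-1}=\lambda$. The game with parameters $(n,j)$ arises by replication from the one with parameters $(n-m+1,j-m+1)$. Robustness gives $m\,q_n(j)\le\lambda\,q_{n-m+1}(j-m+1)$. Iterating, for every positive multiple $j$ of $m-1$ and every $n>j$,
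$$q_n(j)\le(1-a)^j\sigma_{n-j}. \tag{9}$$

Fix such a $j$. Infinitely many $n$ satisfy $\sigma_{n-j}\le2\sigma_n$, since otherwise $\sigma_n$ would decay exponentially. In our game, $z_i(c)$ is the probability that a random size-$c$ coalition misses $j$ given players. This is non-increasing in $c$, and at $c=\lfloor bn\rfloor$ it tends to $(1-b)^j$. Thus
$$q_n(j)\ge\sigma_nA^{(n)}_{\lfloor bn\rfloor}\big((1-b)^j-o(1)\big).$$
By (9), the lower limit in the statement is at most $2\big((1-a)/(1-b)\big)^j$. Now let $j\to\infty$.

For a semivalue, (9) reads $\int(1-p)^jd\mu\le(1-a)^j$ for arbitrarily large $j$. This forces $\mu([0,a))=0$. The converse follows from (2), since $\kappa_m\le\lambda$ on $[a,1]$ for all $m$. ∎

### B. The Optimal Robust Value

Define
$$\beta_a=\frac{e^{a-1}}{1+a},\qquad\rho_a=1-\beta_a .$$
Let $\mu_a$ have an atom of mass $a\beta_a/\rho_a$ at $a$ and density $e^{p-1}/\rho_a$ on $(a,1]$. Its total mass is $1$.

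**Theorem 2 (Price of Replication Robustness).** *Let $\lambda\ge1$ and $a=a(\lambda)$.*

*(a) Every non-degenerate $\lambda$-robust size-weighted value satisfies $\mathrm{PoA}\le\mathrm{PoA}_1\le\rho_a$.*

*(b) The value $\varphi^{\mu_a}$ is the unique $\lambda$-robust semivalue with $\mathrm{PoA}_1=\rho_a$. It pays each player at most its Shapley value, and hence at most $v(N)$ in total.*

*(c) If $\lambda\le4/3$, then also $\mathrm{PoA}(\varphi^{\mu_a})=\rho_a$.*

*In particular, the optimal guarantee under replication robustness is $1-2/(3\sqrt e)$. It is attained by*
$$\varphi_i^\star=\frac{1}{3\sqrt e-2}\Big(\varphi_i^{\rm Banzhaf}+3\int_{1/2}^1e^{\,p-1/2}\;\mathbb E[MC_i(\mathcal C_p)]\,dp\Big).$$

*Proof.* (a) Let $\rho=\mathrm{PoA}_1(\varphi)$ and $\beta=1-\rho$. Fix $n\ge2$, write $A_c=A_c^{(n)}$, and put
$$Y_r=\beta(n+r)+\rho\sum_{c<r}A_c .$$
The inequality $\rho V\le1$ from Lemma 2 rearranges to
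$$Y_r-Y_{r-1}=\beta+\rho A_{r-1}\le Y_r/n\qquad(1\le r\le n).$$
So $Y_r\le(1-1/n)^{-1}Y_{r-1}$. Since $A_{n-1}=1$, the case $r=n$ also gives $Y_n\ge n$. For $0<b<a$ and $\ell=\lfloor bn\rfloor$, we conclude that
$$1\le\frac{Y_\ell}{n}\Big(1-\frac1n\Big)^{-(n-\ell)}\le\big(\beta(1+b)+A_\ell\big)\Big(1-\frac1n\Big)^{-(n-\ell)}.$$
By Lemma 3, $A_\ell\to0$ along a subsequence of $n$. Hence $1\le\beta(1+b)e^{1-b}$. Letting $b\uparrow a$ gives $\beta\ge\beta_a$.

(b) The value is $\lambda$-robust by Lemma 3. With $\rho=\rho_a$, we have $y=\beta_a$ on $[0,a)$ and $y=Y=e^{p-1}$ on $[a,1]$. So (7) holds, and Theorem 1 gives $\mathrm{PoA}_1\ge\rho_a$.

Conversely, suppose a $\lambda$-robust semivalue attains $\rho_a$. Then $M=0$ on $[0,a)$, so $Y(a)=\beta_a(1+a)=e^{a-1}$. By (7), the function $e^{1-p}Y(p)$ is non-increasing. It equals $1$ at $p=a$ and is at least $1$ at $p=1$. Hence $Y=e^{p-1}$ on $[a,1]$. This determines $y$ almost everywhere, and so $\mu=\mu_a$.

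For the payment bound, (7) and the monotonicity of $y$ give
$$\rho M(p)\le\int_0^py\le p\int_0^1y=p\,(Y(1)-\beta)=\rho p. \tag{10}$$
Thus $M(p)\le p$. By (6), $\int g_i\,d\mu\le\int_0^1g_i\,dp$, and the right side is the Shapley value.

(c) For $\lambda=1$ this follows from (b) and Corollary 1. The remaining cases are checked in Appendix B. ∎

Intuitively, robustness forbids weight below $p=1/2$, and (7) limits how fast the missing weight can be supplied afterwards. The optimal value places the largest permitted atom at $1/2$ and then adds weight at the largest permitted rate. The Banzhaf value performs badly because it places all of its weight at that one point.

Pure equilibria always exist under $\varphi^\star$. Write $\varphi^\star_i=\sum_{\mathcal C}w_{|\mathcal C|}MC_i(\mathcal C)$. Without replication, $\sum_{\mathcal C\ne\emptyset}w_{|\mathcal C|-1}v(\mathcal C)$ is an exact potential. By robustness, its maximiser remains an equilibrium when replication is allowed.

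Non-degeneracy cannot be dropped from (a). The Filmus–Ward value multiplied by $2^{1-n}$ is robust, because $\kappa_m\le m\le2^{m-1}$, and it has $\mathrm{PoA}_1=1-1/e$. However, it pays the owner of a wholly unique resource an exponentially small share of that resource's worth.

### C. Tolerating Replication

Theorem 2(c) shows that some tolerance helps. Allowing a gain of a factor $4/3$ raises the guarantee to $1-\frac34e^{-2/3}\approx0.615$, with the costs of replication deducted. We now drop the robustness requirement altogether. We keep the normalisation $\sigma_n=1$, since the amount spent on replicas depends on the scale of the payments.

**Theorem 3 (Tolerance Outperforms Robustness).** *Some semivalue has $\mathrm{PoA}>0.617$ and pays each player at most its Shapley value. Every semivalue has $\mathrm{PoA}<0.623$.*

*Proof.* The function
$$\rho\mapsto\sqrt e\,(1-\rho)\Big(1+\frac{e^{\rho/2}-1}{\rho}\Big)$$
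exceeds $1.001$ at $\rho=0.617$ and vanishes at $\rho=1$. Choose $\rho>0.617$ at which it equals $1$, and define
$$y(p)=\begin{cases}\beta e^{\rho p},&p<1/2,\\ e^{p-1},&p\ge1/2.\end{cases}$$
Let $I=\int_0^{1/2}y\,dp$. The left limit of $y$ at $1/2$ is $\beta+\rho I$, and the choice of $\rho$ says that $y(1/2)=\beta+I$. So $y$ increases from $\beta$ to $1$, and $M=(y-\beta)/\rho$ defines a probability measure $\mu$. It has density $y$ on $[0,1/2)$, an atom $\beta I/\rho$ at $1/2$, and density $y/\rho$ on $(1/2,1]$.

Fix $m$, and let $S(\tau)=\Lambda_m(\mathbf 1_{[0,\tau]})$. For $\tau<1/2$ the terms in $\kappa_m$ cancel, leaving $S(\tau)=\beta\int_0^\tau y\ge0$. At the atom,
$$S(\tfrac12)=\beta I-\big(\kappa_m(\tfrac12)-\beta\big)\frac{\beta I}\rho=\frac{\beta I}{\rho}\big(1-\kappa_m(\tfrac12)\big)\ge0 .$$
For $\tau>1/2$ we have $S'=(\beta/\rho)(1-\kappa_m)\,y\ge0$. Thus every $(C_m)$ holds, and Theorem 1 gives $\mathrm{PoA}\ge\rho$. Since $Y(1)=1$, the payment bound follows as in (10).

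The upper bound uses only $(C_1)$ and $(C_2)$, and is proved in Appendix C. ∎

## VI. Case Study: Facility Location Markets

For facility location objectives a better guarantee is possible, and we can prove it optimal without assuming linearity. We use two standard properties:

- *Marginality* [5], in anonymous form: $\varphi_i(N,v)$ depends only on the function $MC_i$ on the subsets of $N\setminus\{i\}$, and is invariant under relabelling the players.
- *Covariance*: $\varphi_i(N,bv+v')=b\,\varphi_i(N,v)+v'(\{i\})$ for every $b>0$ and every non-negative additive game $v'$.

Every size-weighted value with $\sigma_n=1$ has both properties. So do nonlinear rules such as a quantile of the marginal contributions, or the minimum of several semivalues.

**Theorem 4 (Facility Location).** *The value*
$$\tfrac45\,\varphi^{\rm Banzhaf}+\tfrac15\,\varphi^{\rm LOO}$$
*is replication robust and guarantees $\mathbb E[W]\ge\frac58\,\mathrm{OPT}$ in every equilibrium of every facility location market. No replication robust solution concept satisfying marginality and covariance guarantees a larger fraction, even in facility location markets without replication.*

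*Proof.* **Guarantee.** The measure $\mu$ has mass $4/5$ at $1/2$ and mass $1/5$ at $1$, so the value is robust by Lemma 3. Take $\rho=5/8$. As $\kappa_m\le1$ on the support of $\mu$, equations (1), (3) and (4) give
$$\sum_i\Lambda_{m_i}(g_i)\ge\Lambda_1(h')=h(1)-\tfrac58\int(h+h')\,d\mu .$$
By Lemma 1, it suffices to show that the right side is non-negative.

Splitting each customer's utilities into level sets writes $f$ as a non-negative combination of functions $\mathbf 1[S\cap Z\ne\emptyset]$ with $Z\subseteq X$. By linearity we may take $f$ to be one of these. If $j$ identities hold a resource in $Z$, then $h=t_j$. The case $j=0$ is trivial. Otherwise $h(1)=1$, and
$$\int(t_1+\kappa_1)\,d\mu=\frac85,\qquad\int(t_j+\kappa_j)\,d\mu=1+\frac45\cdot\frac{2j-1}{2^j}\le\frac85\quad(j\ge2).$$

**Optimality.** Define $q_n(j)$ as in the proof of Lemma 3. Covariance gives payoff zero in the zero game, and hence $q_n(0)=1$. Write $u_n=q_n(1)$. Robustness gives
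$$u_n\le\tfrac12,\qquad q_n(2)\le\tfrac12u_{n-1}.$$
By marginality and covariance, a player with $MC_i(\mathcal C)=\delta+b\,\mathbf 1[\mathcal C\cap T=\emptyset]$ is paid $\delta+b\,q_n(|T|)$. We extend Examples 1 and 2 to $n$ players by adding players whose only location serves nobody.

In Example 1, staying pays $1$ and moving alone pays $\delta+u_n$. With $\delta=1-u_n$, staying is an equilibrium with ratio $1/(2-u_n)$. This is below $5/8$ if $u_n<2/5$. We may therefore assume that $u_n\in[2/5,1/2]$ for all $n\ge2$.

In Example 2, staying pays $u_n$ and moving alone pays $\delta+q_n(2)/2$. With $\delta=u_n-q_n(2)/2>0$, staying is an equilibrium with ratio
$$\frac1{1+2\delta}\le\frac{1}{1+2u_n-u_{n-1}/2}.$$
Let $L=\limsup_nu_n\ge2/5$. Then $\limsup_n(2u_n-u_{n-1}/2)\ge3L/2\ge3/5$. So the infimum of these ratios is at most $5/8$. ∎

The optimal value can be computed exactly in polynomial time, using the closed form in [1] for the Banzhaf value of a facility location game. The upper bound also applies to general submodular markets. Thus no robust rule satisfying marginality and covariance attains $1-1/e$.

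## VII. Related Work

Replication in data markets was considered by Agarwal et al. [6]. Our notion of robustness and the importance-weight representation come from Han et al. [1]. Mazorra and Della Penna [7] showed that Sybil-proof shares must halve with each additional identity, and (9) uses the same iteration. Burnat and Davidson [8] obtain false-name resistance by applying semivalues to clusters of submissions. These works do not study which resources are supplied in equilibrium.

Vetta [2] proved the guarantee of $1/2$ for valid utility games. Gairing [9] found a sharing rule with the optimal guarantee $1-1/e$ for covering games, and Examples 1 and 2 express the two opposing constraints familiar from that analysis. Paccagnan, Chandan and Marden [10] compute and optimise the price of anarchy when welfare is a sum, over resources, of functions of the number of users. The guarantee $1-1/e$ extends to all concave functions of this kind [11]. Our objectives need not have this form, and these works assume fixed identities.

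The closest technical precedent is Filmus and Ward [3]. The first deviation in Lemma 1 is their local search argument with a general measure in place of their density. It is also a smoothness argument in the sense of Roughgarden [12]. The lower bounds on $\mathrm{PoA}_1$ for the Shapley, LOO and Filmus–Ward values in Corollary 1 follow from [2], [3]. We add the matching markets for every semivalue, the treatment of costly replication, and the optima under robustness.

In combinatorial auctions, Iwasaki et al. [13] studied the efficiency lost to false-name-proofness. Alkalay-Houlihan and Vetta [14] studied the efficiency of the VCG mechanism when false-name bids are tolerated, which is a conceptual precedent for Theorem 3. The zero guarantee of the Shapley value is an instance of rent dissipation in lottery contests [15]. Anagnostides et al. [16] study the price of anarchy of budget-feasible payments for submodular objectives, with private costs, fixed identities and a budget-constrained benchmark.

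## VIII. Conclusions

We determined the equilibrium welfare guaranteed by every semivalue when players choose both their resources and their numbers of identities. Replication robustness lowers the optimal guarantee from $1-1/e$ to $1-2/(3\sqrt e)$, and to $5/8$ for facility location. A suitable non-robust semivalue does better than every robust one in the worst case over submodular markets, even after paying for the replication it induces.

Two constants remain undetermined. The best guarantee of an unrestricted semivalue under costly replication lies between $0.617$ and $0.623$. For general submodular objectives, the best guarantee of a possibly nonlinear robust rule satisfying marginality and covariance lies between $1-2/(3\sqrt e)$ and $5/8$. Our model also treats a player's resources as equally costly to produce, and it would be useful to remove this assumption.

## Appendix A. Proof for the Table in Corollary 1

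The robustness column follows from Lemma 3, and from [1] for the Robust Shapley value.

**Banzhaf and LOO.** If $\mu$ is concentrated at $b>0$, the ratio in Corollary 1 is $1$ for $\tau<b$ and $\tau/(1+b)$ for $\tau\ge b$. Its infimum is $b/(1+b)$. Take $b=1/2$ and $b=1$.

**Shapley.** The ratio is $1/(2-\tau/2)$, with infimum $1/2$. Condition $(C_m)$ reads
$$t_m(\tau)-\beta\tau\le\int_0^\tau\kappa_m\,(\beta+\rho p)\,dp .$$
It holds for $\rho=0$. As $m\to\infty$, the measure $\kappa_m\,dp$ concentrates at $0$, and the condition becomes $\rho\le\beta\tau$. Letting $\tau\to0$ forces $\rho=0$.

**Filmus–Ward.** Here $M(p)=(e^p-1)/(e-1)$, and the ratio equals $1-1/e$ for every $\tau$. Condition $(C_m)$ rearranges to
$$\beta\int_0^\tau(\kappa_m-1)e^p\,dp\le(e\beta-1)\,t_m(\tau).$$
Since $p\kappa_m(p)$ is a binomial probability, $\kappa_m(1-e^{-p})\le p\kappa_m\le1$. Hence $(\kappa_m-1)e^p\le\kappa_m$, and the integral is at most $t_m(\tau)$. Its ratio to $t_m(\tau)$ tends to $1$ when first $m\to\infty$ and then $\tau\to0$. So all the conditions hold exactly when $\beta\le e\beta-1$, that is, when $\rho\le(e-2)/(e-1)$.

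**Robust Shapley.** Let $c_0=\lfloor(n-1)/2\rfloor$. The weights in [1] are $\alpha_c=1/n$ for $c\ge c_0$, and $\alpha_c=\frac1n\binom{n-1}{c}/\binom{n-1}{c_0}$ for $c<c_0$. The latter weights sum to $O(n^{-1/2})$. Lemma 2 with $r=n$ gives
$$V=1+\frac{1}{n\sigma_n}\sum_cc\,\alpha_c\ \to\ \frac74 .\qquad∎$$

## Appendix B. Proof for Theorem 2(c)

Here $a\in[1/3,1/2]$. Since $\beta_a$ increases with $a$, we have $\beta=\beta_a<0.41$ and $\rho=\rho_a>0.59$. Condition $(C_1)$ holds by part (b), so let $m\ge2$. The inequality in $(C_m)$ is trivial for $\tau<a$. For $\tau\ge a$, substituting $\mu_a$ gives
$$\frac\rho\beta\,\Lambda_m(\mathbf 1_{[0,\tau]})=\rho\big(t_m(a)-a\kappa_m(a)\big)-\beta a\big(\kappa_m(a)-1\big)-\int_a^\tau(\kappa_m-1)e^{p-1}dp .$$
Now $t_m(a)-a\kappa_m(a)=\Pr(\mathrm{Bin}(m,a)\ge2)\ge a^2$. Also $\kappa_m(p)-1\le1-2p$ for $p\ge1/3$. The right side is therefore at least
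$$\rho a^2-\beta a(1-2a)-e^{-1/2}\big(\tfrac12-a\big)^2\ \ge\ \frac{0.59}{9}-\frac{0.41}{9}-\frac{0.61}{36}>0 .$$
Theorem 1 completes the proof. ∎

## Appendix C. Proof for the Upper Bound in Theorem 3

Suppose that $(C_1)$ and $(C_2)$ hold with $\rho=0.623$ and $\beta=0.377$. Let $\omega(p)=2\beta+2\rho p$. Multiplying $(C_2)$ by $\rho$ and integrating by parts gives
$$(2-\beta-2\tau)\,y(\tau)+\int_0^\tau\omega\,y\,dp\le\beta(2-\beta). \tag{11}$$
We work on $[0,0.7]$, where $2-\beta-2\tau>0$. Differentiation shows that
$$\bar y(p)=\beta e^{\rho p}\Big(1-\frac{2p}{2-\beta}\Big)^{-\rho\beta/2}$$
satisfies (11) with equality.

Put $D(\tau)=\int_0^\tau\omega\,(y-\bar y)\,dp$. Then $D(0)=0$, and almost everywhere
$$D'+\frac{\omega}{2-\beta-2\tau}\,D\le0 .$$
An integrating factor gives $D\le0$. As $\omega$ is positive and increasing,
$$\int_0^\tau(y-\bar y)\,dp=\frac{D(\tau)}{\omega(\tau)}+\int_0^\tau\frac{D\,\omega'}{\omega^2}\,dp\le0 .$$

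The function $\bar y$ is log-convex and hence convex, so the trapezoid rule bounds its integral from above. At $p=0,0.1,\dots,0.7$, the values of $\bar y/\beta$ are at most
$$1,\quad1.081,\quad1.171,\quad1.273,\quad1.390,\quad1.528,\quad1.702,\quad1.953 .$$
Therefore $\int_0^{0.7}y\,dp<0.963\,\beta$. Now (8) gives
$$1\le e^{0.3}\,Y(0.7)<1.35\times1.963\times0.377<1,$$
a contradiction. By Theorem 1, no semivalue has $\mathrm{PoA}\ge0.623$. ∎
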